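# Balancing with Many Rare Missing Patterns

Claude

*Autonomous unpublished manuscript*

## Abstract

Under the complete-case missing variable condition (CCMV), every response pattern has its own propensity odds model, and most patterns may be too rare for their models to be fitted. This paper determines what such models are still worth. We estimate a bounded mean from $N$ records on $d$ variables with at most $M$ patterns, assuming correct log-linear odds and no outcome model. When $d$ is a fractional power of $N$, the minimax mean squared error is $1/N+(d/N)\min(1,Md/N)^2$, up to a factor $N^{o(1)}$. When the patterns are unrestricted, the parametric rate has a sharp threshold at $\log d=\sqrt{\tfrac12\log N\log\log N}$. In the unrestricted case, weights estimated pattern by pattern fall far short of these rates, whatever their loss, basis or penalty. They lose the parametric rate when $d$ exceeds $(\log N)^{2+\epsilon}$, and they are not uniformly consistent when $d$ is a power of $N$. We attain the optimal rates by exchanging the roles of the odds and the outcome in the balancing conditions.

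## 1 Introduction

Non-monotone missingness divides a sample into response patterns, and $d$ variables can produce $2^d$ of them. The CCMV restriction of Little (1993) identifies the full-data law by comparing each pattern with the complete cases. Tchetgen Tchetgen et al. (2018) expressed it through one propensity odds function per pattern and fitted these functions by logistic regression.

Dong, Wong and Chan (2024) replaced the logistic likelihood with a penalized tailored loss, in the spirit of Zhao (2019). Summing the fitted odds gives weights that are efficient for a fixed collection of patterns under smoothness conditions. Their hip fracture data, however, contain 38 patterns, of which 26 occur at most three times. They argue informally that these patterns contribute little to the total weight. Cho et al. (2026) recommend merging sparse patterns or changing their reference patterns. We ask what accuracy is possible when many patterns are rare, and whether a correct odds model is useful when its parameters cannot be estimated.

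This is an incidental parameter problem (Neyman and Scott, 1948). For a single logistic propensity model and no outcome model, Su et al. (2023) showed that inverse propensity weighting has the parametric rate when $N\gtrsim d^2$. They also gave a bias correction that works when $N\gtrsim d^{3/2}$, up to logarithms. Lin et al. (2024) reached the latter range with the jackknife. Both analyses need a consistent estimate of the propensity. Zeng et al. (2024) studied many sparse covariate strata. Our problem differs from theirs because all patterns share one large sample of complete cases.

The closest idea comes from multiaccurate prediction (Hébert-Johnson et al., 2018). Kim et al. (2022) observed that a predictor whose residuals are orthogonal to every odds function in a class can be used for every corresponding target population. Online learning gives a uniform error of order $\sqrt{\log|\mathcal F|/N}$ over a finite bounded class $\mathcal F$; see, for example, Okoroafor et al. (2025). This suggests the rate $\sqrt{d/N}$ for log-linear odds. It does not say whether the factor $\sqrt d$ is needed to estimate one scalar.

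We answer that question with matching upper and lower bounds. The factor is unavoidable when $d$ is a power of $N$ and the patterns are unrestricted. It disappears below a sharp threshold that lies between all powers of $\log N$ and all powers of $N$. We also determine how the risk depends on the number of patterns.

## 2 Notation and preliminaries

Let $L\in\mathbb R^d$ be the full data and $R\in\{0,1\}^d$ the response pattern. Write $L^r$ for the variables observed in pattern $r$, write $1_d$ for the complete pattern, and put $p_r=\Pr(R=r)$. We observe $N$ independent copies of $(L^R,R)$. The target is $\theta=\mathbb E\psi(L)$, for a known function with $|\psi|\le1$.

Let $P$ be the law of $L$ given $R=1_d$. We write $Pf$ for $\int f\,dP$ and $\|f\|_{P,k}$ for the $L_k(P)$ norm. The Euclidean norm is $\|\cdot\|$, and $\|U\|_2=(\mathbb EU^2)^{1/2}$ for a random variable $U$.

CCMV states that $\Pr(R=r\mid l)/\Pr(R=1_d\mid l)$ is a function $\mathrm{Odds}^r(l^r)$ of the observed variables. The law of $L$ given $R=r$ then has density
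$$q^r(l^r)=\frac{p_{1_d}}{p_r}\,\mathrm{Odds}^r(l^r)$$
with respect to $P$.

**Assumption 1.**

- **A:** $p_{1_d}\ge1/2$.
- **B:** CCMV holds, and $\mathrm{Odds}^r(l^r)=\exp(\alpha_0^r+\alpha^{r\top}l^r)$ with $\|\alpha^r\|\le1$ whenever $p_r>0$.
- **C:** $Pe^{v^\top L}\le2e^{\|v\|^2}$ for all $v\in\mathbb R^d$, and $\mathrm{Cov}_P(L)\succeq I/4$.

Assumption 1.A provides a large complete-case sample. Assumption 1.B is the logistic model of Tchetgen Tchetgen et al. (2018). Its intercepts are free, so a pattern may be arbitrarily rare. Assumption 1.C says that the variables are sub-Gaussian and not collinear. The law $P$ is otherwise unknown, and the regressions of $\psi(L)$ on $L^r$ are not modeled.

Define
$$\mathrm{Risk}(N,d,M)=\sup_{|\psi|\le1}\ \inf_{\hat\theta}\ \sup\ \mathbb E(\hat\theta-\theta)^2,$$
where the inner supremum is over laws satisfying Assumption 1 with at most $M$ patterns, including $1_d$. The value $M=\infty$ means that the patterns are unrestricted.

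Throughout, $a\in(0,1/2)$ is fixed, $d\le N^{1-a}$, and $N$ is large. Positive constants $c,C$ do not depend on $N$, $d$, $M$ or the law.

**Theorem 1.** *Let $\ell_N=\sqrt{\tfrac12\log N\log\log N}$.*

*(i) If $d\ge N^a$ and $2\le M\le\infty$, then*
$$\mathrm{Risk}(N,d,M)=N^{o(1)}\left[\frac1N+\frac dN\min\left(1,\frac{Md}N\right)^2\right].$$

*(ii) If $d\ge N^a$, then $\mathrm{Risk}(N,d,\infty)\asymp d/N$.*

*(iii) If $(\log d)/\ell_N\to\gamma\in[0,\infty]$, then*
$$\mathrm{Risk}(N,d,\infty)\asymp\frac1N\quad\text{for }\gamma<1,\qquad
\mathrm{Risk}(N,d,\infty)=\frac{d^{\,1-1/\gamma^2+o(1)}}N\quad\text{for }\gamma\ge1 .$$

The proof is given in Appendix A. The lower bounds already hold for the mean of a binary outcome, with covariates known to be standard normal among the complete cases.

By part (i), the boundary for the parametric rate is $Md^{3/2}=N^{1+o(1)}$. Having fewer odds parameters than observations, $Md\ll N$, is therefore not sufficient. For $M=2$ the boundary has the exponent found by Su et al. (2023). Our lower bound uses a pattern of vanishing probability, so it does not show that their condition is necessary under their two-sided overlap assumption.

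Next, call an estimator a *pattern-wise weighting estimator* if it has the form
$$\hat\theta=\frac1N\sum_{i:R_i=1_d}\psi(L_i)\Big(1+\sum_r w_i^r\Big).\tag{1}$$
The inner sum is over the incomplete patterns in the sample. Each $w_i^r$ is a real-valued function of $R_1,\dots,R_N$ and of the vectors $L_j^r$ with $R_j\in\{r,1_d\}$. Negative weights are allowed.

This class includes separate logistic regressions and nearest-neighbor imputation. It also includes the weighted average of Dong et al. (2024), for any basis and penalty tuned within each pattern.

**Theorem 2.** *Let $d\ge(\log N)^2$, let $m=\lceil2\log N/\log(d/8)\rceil$, and let $\psi$ be the sign of the first variable. With unrestricted patterns, every estimator of the form (1) has worst-case mean squared error at least $(4m)^{-m}/144$ under Assumption 1.*

The proof is given in Appendix B. The bound is $N^{-2/k+o(1)}$ when $d=(\log N)^k$, and it is bounded away from zero when $d\ge N^a$.

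## 3 Construction of the method

### 3.1 Balancing conditions for imputations

Suppose that $\psi(L)$ is imputed by $u^r(L^r)$ in pattern $r$. The resulting bias is
$$\sum_{r\ne1_d}p_r\,P\{q^r(u^r-\psi)\}.\tag{2}$$
Balancing weights choose the odds so that a class of possible regressions is balanced. We choose the imputations so that a class $\mathcal F^r$ of possible odds is balanced. That is, we seek $P\{f(u^r-\psi)\}\approx0$ for $f\in\mathcal F^r$. These conditions involve only the complete cases, however rare the pattern is.

### 3.2 Leave-one-out balancing

Split the sample into parts $\mathcal D_0,\mathcal D_1,\mathcal D_2$ of size $\lfloor N/3\rfloor$, and put $n=\lfloor N/24\rfloor$. If $\mathcal D_0$ or $\mathcal D_1$ has fewer than $3n$ complete cases, set $\hat\theta=0$. This event has probability at most $2e^{-cN}$ and is ignored below. Denote the first $3n$ complete cases of $\mathcal D_1$ by $L_1,\dots,L_n$ and $\tilde L_1,\dots,\tilde L_{2n}$.

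For possible values $x_1,\dots,x_n$ of $L^r$, let $y^r(x_1,\dots,x_n)$ be the solution of smallest Euclidean norm to
$$\min_{y\in[-3,3]^n}\ \sup_{f\in\mathcal F^r}\left|\frac1n\sum_{i=1}^nf(x_i)y_i-\frac1n\sum_{j=1}^nf(L_j^r)\psi(L_j)\right|.\tag{3}$$
The problem is convex, so this solution is unique. Permuting the points permutes its coordinates.

For each incomplete record of $\mathcal D_2$, with pattern $r$ and observed value $z$, draw an independent uniform subset $S\subset\{1,\dots,2n\}$ of size $n-1$. Impute the value
$$u_S^r(z)=y_1^r\big(z,(\tilde L_j^r)_{j\in S}\big).$$
Thus the record is placed among $n-1$ complete cases, and it receives the value that the balancing problem assigns to it. Complete records keep their value $\psi(L)$. The estimator $\hat\theta$ is the average over $\mathcal D_2$.

### 3.3 Choice of the odds classes

Put $T=8\sqrt{\log n}$, so that $e^T=N^{o(1)}$. Let $[t]_u$ denote $t$ clipped to $[-u,u]$. The *global estimator* uses, for every pattern,
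$$\mathcal F_0=\{x\mapsto e^{[\alpha^\top x]_T}:\|\alpha\|\le1\}.$$

The *localized estimator* narrows this class for frequent patterns. Let $n_r$ be the count of pattern $r$ in $\mathcal D_0$, and let $\bar L^r$ be the mean of these records. Using $n$ complete cases from $\mathcal D_0$, define
$$\hat\zeta(\alpha)=\frac{\sum_je^{[\alpha^\top L_j^r]_T}L_j^r}{\sum_je^{[\alpha^\top L_j^r]_T}},\qquad
\hat\alpha^r\in\arg\min_{\|\alpha\|\le1}\|\hat\zeta(\alpha)-\bar L^r\|,\qquad
\delta_r=e^{2T}\sqrt{\frac d{n_r}} .$$
The pilot $\hat\alpha^r$ balances first moments as closely as possible. With $\rho(t)=e^t-1-t$, put
$$\mathcal F(\alpha,\delta)=\left\{x\mapsto e^{[\alpha^\top x]_T}\big(1+\beta^\top x+\rho([\beta^\top x]_{\delta T})\big):\|\beta\|\le\delta\right\}.$$
The localized estimator uses $\mathcal F^r=\mathcal F(\hat\alpha^r,\delta_r)$ if $\delta_r\le1$. Otherwise, including when $n_r=0$, it uses $\mathcal F_0$.

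## 4 Asymptotic properties

Our first bound holds for arbitrary odds models. Function classes are taken to be pointwise bounded and suitably measurable. Let $\mathcal G$ be the convex hull of $\mathcal F\cup(-\mathcal F)$. For independent copies $X_i$ of $L^r$ under $P$ and independent random signs $\varepsilon_i$, define
$$\Gamma=\sup_{f\in\mathcal G}\sum_{i=1}^n\{2\varepsilon_if(X_i)-|f(X_i)|\},\qquad
\mathcal C_n(\mathcal F)=\frac{\|\Gamma\|_2}n .$$
This is an offset Rademacher complexity (Liang et al., 2015), with an absolute-value offset. Treating $\mathcal F^r$ as fixed, put
$$\mathcal E_r=\inf_{f\in\mathcal F^r,\ \lambda\ge0}\Big[\|q^r-\lambda f\|_{P,1}+\lambda\big\{n^{-1/2}\|f\|_{P,2}+\mathcal C_n(\mathcal F^r)\big\}\Big].$$
Taking $\lambda=0$ shows that $\mathcal E_r\le1$.

**Theorem 3.** *Suppose that CCMV and Assumption 1.A hold, and that the classes $\mathcal F^r$ depend on the data only through $\mathcal D_0$. Then*
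$$\|\hat\theta-\theta\|_2\le CN^{-1/2}+4\sum_{r\ne1_d}p_r\|\mathcal E_r\|_2 .$$

The proof is given in Appendix C. For log-linear odds we obtain the following rates.

**Theorem 4.** *Suppose that Assumption 1 holds.*

*(i) For every integer $m\ge1$, with $C$ independent of $m$, the global estimator satisfies*
$$\mathbb E(\hat\theta-\theta)^2\le\frac CN\left\{1+d\Big(\frac Cm\Big)^m+\frac{e^{2T}(T^2d)^{m+1}}N\right\}.$$

*(ii) Uniformly over the model, the localized estimator satisfies*
$$\mathbb E(\hat\theta-\theta)^2\le\frac CN+N^{o(1)}\frac dN\Big\{\sum_{r\ne1_d}\min\Big(p_r,\frac dN\Big)\Big\}^2 .$$

The proof is given in Appendix D.

The estimator in part (i) does not depend on $m$, and its bound explains the threshold in Theorem 1. The complete cases can balance polynomials up to degree $m\approx\log N/\log d$ at no cost in rate. The factor $d$ multiplies only the squared Taylor remainder of the odds, which is about $m^{-m}$. The equation $m^m=d$ gives $\log d\sim\ell_N$.

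## 5 Discussion

A correct odds model remains useful for a pattern observed only once. Without an outcome model, separately fitted weights cannot extract its full value, while balanced imputation can. A pattern with fewer than $d$ expected records contributes an error of about $p_r\sqrt{d/N}$. In the worst case these errors add without cancellation.

Our results do not conflict with the efficiency theorem of Dong et al. (2024), which fixes the dimension and the patterns and assumes smooth regressions.

The results have limitations. They concern worst-case risk as $N\to\infty$, and we have not studied limiting distributions or numerical performance. The supremum in (3) is a non-concave maximization, and we do not claim a polynomial-time algorithm. The computational cost of the optimal rates, and their extension to pattern graphs (Chen, 2022), are left open.

## Appendix A. Proof of Theorem 1

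**Proof sketch:** The upper bounds follow from Theorem 4. For the lower bounds, we give the patterns $s$ random slope vectors and plant a weak signal along each slope in the outcome regression. Correlated priors on the propensity and the regression are standard for functional lower bounds (Robins et al., 2009). Here the signals are removed one at a time, and each removal is controlled by a positive semidefinite kernel.

**Proof.**

*Step 1: upper bounds.* Part (i) follows from Theorem 4(ii). Part (ii), and part (iii) for $\gamma=\infty$, follow from Theorem 4(i) with $m=1$.

Suppose that $\log d\le(\gamma+o(1))\ell_N$ with $0<\gamma<\infty$. Fix a small $\epsilon>0$ and take $m=\lfloor(1-\epsilon)\log N/(\gamma\ell_N)\rfloor$. Then $(T^2d)^{m+1}\le N^{1-\epsilon+o(1)}$ and $\log m\sim\frac12\log\log N$. Hence
$$N\,\mathrm{Risk}(N,d,\infty)\le C+\exp\Big[\Big\{\gamma-\frac{1-\epsilon}\gamma+o(1)\Big\}\ell_N\Big].$$
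Since $\epsilon$ is arbitrary, this gives the remaining upper bounds. The case $\gamma=0$ is covered by using $\gamma=1/2$.

*Step 2: a submodel.* Let $\psi(L)=Y\in\{-1,1\}$ be the first variable. Comparing means $0$ and $N^{-1/2}$ with no missing data gives the lower bound $c/N$. For the remaining claims we may assume $d\ge(\log N)^2$.

For an integer $m\le d/2$, put $B=\lfloor d/(2m)\rfloor$ and $d_0=mB\in[d/4,d/2]$. Write $L=(Y,X,A)$ with $X\in\mathbb R^{d_0}$. Under $P$, let $(X,A)$ be standard normal and let $\mathbb E(Y\mid X,A)=\mu(X)$, where $|\mu|\le1/2$.

Assumption 1.C holds. The moment bound follows from $e^{|t|}\le e^{1/4+t^2}$. The covariance bound follows from $\mathrm{Var}(Y)\ge3/4$ and $\|\mathrm{Cov}(Y,X)\|\le1/2$.

Every incomplete pattern will omit $Y$, observe $X$, and observe a different subset of $A$. At least $2^{d/2-1}\ge N^4$ such patterns are available.

For $v\in\{-1,1\}^{d_0}$, let $Q_v=\mathcal N(v/\sqrt{d_0},I)$. Its density with respect to $\mathcal N(0,I)$ is $O_v(x)=\exp(v^\top x/\sqrt{d_0}-1/2)$. A pattern with $q^r=O_v$ satisfies Assumption 1.B.

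Divide the coordinates into $m$ blocks of size $B$, and define
$$g_v(x)=\prod_{k=1}^m\sin\big(v_{(k)}^\top x_{(k)}/\sqrt B\big).$$
Let $\langle\cdot,\cdot\rangle$ be the inner product of $L_2\{\mathcal N(0,I)\}$, and put $\omega_k=v_{(k)}^\top v'_{(k)}/B$. Gaussian integration gives
$$b:=Q_vg_v=(e^{-1/2}\sin m^{-1/2})^m\ge(4m)^{-m/2},\qquad
\kappa(v,v'):=\langle g_v,g_{v'}\rangle=\prod_{k=1}^me^{-1}\sinh\omega_k .$$

We regard kernels as operators on $L_2$ of the uniform law on the cube. If a kernel depends only on the coordinatewise product of $v$ and $v'$, its eigenvalues are its Walsh coefficients. For signs $w_i$,
$$e^{\sum_{i\le B}w_i/B}=\prod_{i\le B}\{\cosh(1/B)+w_i\sinh(1/B)\}.$$
Thus the coefficients of $\sinh\omega_k$ are at most $e/B$, and $\|\kappa\|_{\rm op}\le B^{-m}$. Similarly, the odd parts $(O_v-O_{-v})/2$ have Gram kernel $\sinh(v^\top v'/d_0)$, whose norm is at most $e/d_0$. Consequently, for uniform $v$,
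$$\mathbb E_v\langle g_v,h\rangle^2\le B^{-m}\langle h,h\rangle\ \text{ for all }h,\qquad
\mathbb E_v(Q_vh)^2\le\frac e{d_0}\langle h,h\rangle\ \text{ for odd }h.\tag{4}$$

*Step 3: the priors.* Take $m\ge3$ odd, $\tau^2=d_0/(4N)$, an integer $1\le s\le N/d$, and $\nu\le1/2$. Draw $v_1,\dots,v_s$ independently and uniformly. An incomplete record belongs to one of $s$ classes. Class $j$ has probability $\nu/s$ and density $O_{v_j}$ with respect to $P$. We use two designs.

- In the *visible* design, each class is one pattern.
- In the *hidden* design, $sN^3$ equally likely patterns are divided uniformly at random into $s$ classes of equal size.

For $0\le k\le s$, define
$$\mu_k(x)=\frac12\,\mathrm{Im}\prod_{j=1}^s\{\cos\tau+\mathrm i\,\mathsf 1_{j\le k}\,g_{v_j}(x)\sin\tau\}.$$
Each factor has modulus at most one, so $|\mu_k|\le1/2$. The null prior uses $\mu_0=0$, which gives $\theta=0$. The alternative uses $\mu_s$. This function is odd because $m$ is odd. Hence $\theta=\nu\vartheta$, where $\vartheta=s^{-1}\sum_jQ_{v_j}\mu_s$.

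*Step 4: separation.* Let $\Pi_j$ be the product defining $\mu_s$ with factor $j$ omitted. Then
$$\mu_s=\mu_{-j}+g_{v_j}h_j,\qquad
\mu_{-j}=\tfrac12\cos\tau\,\mathrm{Im}\,\Pi_j,\qquad
h_j=\tfrac12\sin\tau\,\mathrm{Re}\,\Pi_j .$$
The functions $\mu_{-j}$ and $h_j$ do not involve $v_j$, and $\mu_{-j}$ is odd. Since $\mathbb E_vg_v(x)=0$, we have $\mathbb E\Pi_j(x)=\cos^{s-1}\tau\ge1-s\tau^2/2$. It follows that $\mathbb E|1-\Pi_j(x)|^2\le s\tau^2$, and that
$$\mathbb E\vartheta=\tfrac12b\sin\tau\cos^{s-1}\tau\ge b\tau/8 .$$

Up to a term not involving $v_j$, the variable $\vartheta$ equals
$$\frac1sQ_{v_j}\mu_{-j}+\frac1sQ_{v_j}\{g_{v_j}(h_j-\tfrac12\sin\tau)\}
+\Big\langle g_{v_j},\ \frac{h_j}s\sum_{k\ne j}O_{v_k}\Big\rangle .$$
By (4) and $\langle O_v,O_v\rangle=e$, these three terms have mean squares at most $C\tau^2/(sd)$, $\tau^4/s$ and $C\tau^2B^{-m}$. The Efron–Stein inequality gives
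$$\mathrm{Var}(\vartheta)\le C\tau^2(d^{-1}+\tau^2+sB^{-m}).$$
Thus $\theta\ge\nu b\tau/16$ with probability tending to one, provided that
$$d^{-1}+\tau^2+sB^{-m}=o(b^2).\tag{5}$$

*Step 5: reduction of the data.* Let $Z_i$ be a dummy symbol for a complete record. For an incomplete record, let $Z_i$ be its value of $X$, together with its class in the visible design. Put $\mathcal Z=(Z_1,\dots,Z_N)$. Let $\mathcal Y$ consist of $N$ further independent draws of $(X,Y)$ from $P$.

In the visible design, one fixed randomization generates the sample from $(\mathcal Z,\mathcal Y)$ under both priors. The same holds in the hidden design, up to total variation $1/N$. To see this, represent each pattern as a class and one of $N^3$ slots, relabeled by a uniform bijection. The sampled slots are distinct with probability at least $1-1/N$. On that event, the labels form a uniform tuple of distinct labels, independent of the classes and the observed values.

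It therefore suffices to compare the laws of $(\mathcal Z,\mathcal Y)$ under $\mu_{k-1}$ and $\mu_k$, for each $k$. Condition on all $v_j$ with $j\ne k$. Let $\pi_v$ be the density of $\mathcal Z$ when $v_k=v$. It is the same under both regressions. Two independent draws from the posterior of $v_k$ given $\mathcal Z$ have joint density
$$\Lambda(v,v')=\int\frac{\pi_v\pi_{v'}}{\mathbb E_{v''}\pi_{v''}}$$
with respect to the uniform law. This kernel is positive semidefinite.

We have $\mathbb E_{\mathcal N(0,I)}(O_v^2/O_{v'})\le e^4$ for all $v,v'$. In the visible design, changing $v_k$ therefore changes the law of one $Z_i$ by a $\chi^2$ divergence of at most $e^4\nu/s$. In the hidden design the bound is $2e^4\nu/s^2$, because $(s^{-1}\sum_jO_{v_j})^{-1}\le s^{-1}\sum_jO_{v_j}^{-1}$.

Jensen's inequality gives $\Lambda(v,v)\le\mathbb E_{v'}\int\pi_v^2/\pi_{v'}$. By the Cauchy–Schwarz inequality, $\Lambda\le e^J$ everywhere, where
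$$J=e^4N\nu/s\quad\text{(visible)},\qquad J=e^4N/s^2\quad\text{(hidden)}.$$

*Step 6: removing one signal.* We can write $\mu_k-\mu_{k-1}=g_{v_k}h$, where $|h|\le\tau/2$ and neither $h$ nor $\mu_{k-1}$ involves $v_k$. The $\chi^2$ divergence between the two laws of $(\mathcal Z,\mathcal Y)$ is therefore
$$\mathbb E_{v,v'}\big[\Lambda\{(1+K_1)^N-1\}\big],\qquad
K_1(v,v')=\Big\langle\frac{h^2}{1-\mu_{k-1}^2}\,g_v,\ g_{v'}\Big\rangle .$$
In the positive semidefinite order, $0\preceq K_1\preceq\tau^2\kappa$. By the Schur product theorem, entrywise powers preserve this order. Put $t=N\tau^2=mB/4$ and $K=e^{t\kappa}-1$, defined entrywise. The divergence is then at most $\mathbb E_{v,v'}(\Lambda K)$.

We bound this quantity in two ways. The arithmetic–geometric mean inequality gives
$$|\kappa|\le\prod_{k=1}^m|\omega_k|\le\frac1m\sum_{k=1}^m\omega_k^2,\qquad\text{so}\qquad
e^{t|\kappa|}\le\prod_{k=1}^me^{B\omega_k^2/4}.$$
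Under the uniform law, the variables $\sqrt B\omega_k$ are independent, and their even moments are at most those of $\mathcal N(0,1)$. Hence
$$\mathbb E(\omega_k^2e^{B\omega_k^2/4})\le3/B,\qquad \mathbb Ee^{3B\omega_k^2/8}\le2 .$$

Every Walsh coefficient of $K$ is thus at most $tB^{-m}+\frac12t^2\,\mathbb E(\kappa^2e^{t|\kappa|})\le d^2(3/B)^m$. Since $\Lambda$ is positive semidefinite with trace at most $e^J$,
$$\mathbb E(\Lambda K)\le e^Jd^2(3/B)^m.\tag{6}$$
Alternatively, let $\eta>0$ satisfy $d\eta^m\le1$. Splitting according to whether $\max_k|\omega_k|\le\eta$ gives
$$\mathbb E(\Lambda K)\le d\eta^m+m2^me^{J-B\eta^2/8}.\tag{7}$$

Let $\Xi$ denote either upper bound. Summing over the $s$ signals, the two prior mixtures are within total variation $s\sqrt\Xi+2/N$. If this tends to zero and (5) holds, applying the test $\hat\theta>\nu b\tau/32$ shows that
$$\mathrm{Risk}\ge c\,\nu^2b^2d/N.\tag{8}$$

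*Step 7: choice of parameters.* For part (i), fix $a'\in(0,a]$. Use the visible design with
$$s=\min(M-1,\lfloor N/d\rfloor),\qquad \nu=\tfrac12sdN^{-1-a'}.$$
For part (ii), put $a'=a$ and use the hidden design with $s=\lfloor N/d\rfloor$ and $\nu=1/2$.

In both cases $J\le CdN^{-a'}$. Take $\eta=N^{-a'/4}$ and a fixed odd $m\ge16/a'$. Then $B\eta^2/(J+\log N)\to\infty$, so the bound (7) is $O(N^{-3})$. Also, $b$ is constant and (5) holds. Now (8) proves part (ii). It proves part (i) because $a'$ is arbitrarily small.

For part (iii), only $\gamma>1$ remains. By part (ii), we may assume $d\le N^{1/4}$. Use the hidden design with $s=\lceil\sqrt N\rceil$ and $\nu=1/2$, so that $J\le e^4$. Fix $\epsilon>0$ with $1+\epsilon<\gamma^2$. Let $m$ be the smallest odd integer that is at least $(1+\epsilon)\log N/\log d+4$.

Since $\log(B/3)\sim\log d$, we have $(B/3)^m\ge Nd^3$ for large $N$. Thus (6) gives $s\sqrt\Xi\le C/\sqrt d$. Moreover,
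$$\log(1/b^2)\le m\log(4m)\le\{(1+\epsilon)/\gamma^2+o(1)\}\log d .$$
The left side of (5) is $O(1/d)$, so (5) holds. Applying (8) and letting $\epsilon\downarrow0$ completes the proof. ∎

## Appendix B. Proof of Theorem 2

**Proof sketch:** When no pattern repeats, each total weight is additive in the incomplete records. One record says very little about $g_v$, so removing the bias requires weights with large variance.

**Proof.** Use Step 2 of Appendix A with the stated $m$, for which $(2/d_0)^{m/2}\le1/N$. Draw one uniform $v$. Let $p_{1_d}=1/2$, and take $N^3$ equally likely incomplete patterns, all with $q^r=O_v$. The regressions $\mu=0$ and $\mu=g_v/2$ give $\theta=0$ and $\theta=b/4$.

Suppose that the worst-case mean squared error is $\sigma^2<\infty$. With probability at least $1/2$, no incomplete pattern repeats. Hence there is a vector of patterns without repeats given which both Bayes risks are at most $4\sigma^2$. Condition on this vector.

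Let $Z_k$ be the value of $X$ in incomplete record $k$. Let $\mathcal X$ contain all the other observed covariates. It is independent of $v$ and the $Z_k$. The total weight of complete case $i$ is $W_i=1+\sum_kw_{ik}(Z_k)$, where the functions $w_{ik}$ depend only on $\mathcal X$. The two risk bounds imply
$$\mathbb E\sum_iW_i^2\le4N^2\sigma^2,\qquad
\frac1{2N}\sum_i\mathbb E\{W_ig_v(X_i)\}\ge\frac b4-2\sigma.\tag{9}$$

For $Z\sim Q_v$ and a set $S$ of coordinates,
$$\mathbb E\Big(\prod_{l\in S}v^{[l]}\,\Big|\,Z\Big)=\prod_{l\in S}\tanh\big(Z^{[l]}/\sqrt{d_0}\big).$$
These functions are orthogonal, with squared norms at most $(2/d_0)^{|S|}$. The function $v\mapsto g_v(x)$ is odd in each block, so its Walsh expansion involves only $|S|\ge m$. Therefore, for any square-integrable $w$,
$$|\mathbb E\{w(Z)g_v(x)\}|\le(2/d_0)^{m/2}\sqrt{\mathrm{Var}(w)},\qquad
\mathrm{Var}\{\mathbb E(w\mid v)\}\le(2/d_0)\mathrm{Var}(w).$$
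The second inequality gives $\mathrm{Var}(w)\le2\,\mathbb E\,\mathrm{Var}(w\mid v)$.

Apply these bounds conditionally on $\mathcal X$. There are at most $N^2/4$ pairs $(i,k)$, and the $Z_k$ are independent given $v$. By the Cauchy–Schwarz inequality,
$$\sum_i\mathbb E\{W_ig_v(X_i)\}
\le\frac12\Big\{2\sum_{i,k}\mathbb E\,\mathrm{Var}(w_{ik}\mid\mathcal X,v)\Big\}^{1/2}
\le\frac12\Big(2\,\mathbb E\sum_iW_i^2\Big)^{1/2}\le2N\sigma .$$
Together with (9), this gives $\sigma\ge b/12$. ∎

## Appendix C. Proof of Theorem 3

**Proof sketch:** Convex duality bounds the value of (3) by the offset complexity. Averaging over subsets then turns empirical balance into population balance. This use of exchangeability follows the one-inclusion argument of Haussler et al. (1994).

**Proof.** Condition on $\mathcal D_0$, fix $r$, and drop its superscript. Write $X_j=L_j^r$ and $\tilde X_j=\tilde L_j^r$.

Let $\Delta$ be the value of (3) at $\tilde X_1,\dots,\tilde X_n$. The finite-dimensional minimax theorem gives
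$$n\Delta=\sup_{f\in\mathcal G}\sum_i\{f(X_i)\psi(L_i)-3|f(\tilde X_i)|\}
\le\sup_{f\in\mathcal G}\sum_i\{|f(X_i)|-3|f(\tilde X_i)|\}.$$
Exchange $X_i$ and $\tilde X_i$ whenever $\varepsilon_i=-1$. This preserves the joint law, and the last summand becomes
$$(2\varepsilon_i-1)|f(X_i)|+(-2\varepsilon_i-1)|f(\tilde X_i)|.$$
All suprema are non-negative because $0\in\mathcal G$. Hence
$$n\|\Delta\|_2\le2\Big\|\sup_{f\in\mathcal G}\sum_i\{2\varepsilon_i|f(X_i)|-|f(X_i)|\}\Big\|_2 .$$

For any set of pairs $(u,w)$, the quantity $\sup(u+|w|)$ equals the larger of $\sup(u+w)$ and $\sup(u-w)$. The quantity $\sup(u-|w|)$ is at most the smaller. We can therefore replace $\varepsilon_i|f(X_i)|$ by $\varepsilon_if(X_i)$, one index at a time, without decreasing the norm. Thus $\|\Delta\|_2\le2\mathcal C_n(\mathcal F)$.

Let $\hat u$ be the average of $u_S$ over all subsets of size $n-1$. Fix $f\in\mathcal F$ and put
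$$U=\operatorname*{avg}_{|S|=n-1}\ \frac1{n+1}\sum_{i\notin S}f(\tilde X_i)u_S(\tilde X_i).$$
For each $S$, the points outside $S$ are independent of $u_S$. Minkowski's inequality gives $\|U-P(f\hat u)\|_2\le3n^{-1/2}\|f\|_{P,2}$.

Grouping terms by $S'=S\cup\{i\}$ and using permutation equivariance gives
$$U=\operatorname*{avg}_{|S'|=n}\ \frac1n\sum_{i\in S'}f(\tilde X_i)\,y_i\big((\tilde X_j)_{j\in S'}\big).$$
Each inner average is within a copy of $\Delta$ of $n^{-1}\sum_jf(X_j)\psi(L_j)$. The latter estimates $P(f\psi)$ with root mean squared error at most $n^{-1/2}\|f\|_{P,2}$. Therefore
$$\|P\{f(\hat u-\psi)\}\|_2\le4n^{-1/2}\|f\|_{P,2}+2\mathcal C_n(\mathcal F).$$
Since $|\hat u-\psi|\le4$, it follows that $\|P\{q^r(\hat u^r-\psi)\}\|_2\le4\mathcal E_r$, conditionally on $\mathcal D_0$.

Given $\mathcal D_0$ and $\mathcal D_1$, the estimator averages independent variables bounded by $3$. Its conditional bias is (2) with $u^r=\hat u^r$. Minkowski's inequality completes the proof. ∎

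## Appendix D. Proof of Theorem 4

**Proof sketch:** Clipping changes the true odds negligibly. It remains to insert Lemmas 3–5 into Theorem 3.

**Proof.** Write $X=L^r$. By Assumption 1.C, for $\|\alpha\|\le1$ and $t\ge0$,
$$P(\alpha^\top X>t)\le2e^{-t^2/4},\qquad P(|\alpha^\top X|>T)\le4n^{-16},\qquad Pe^{\alpha^\top X}\ge\frac1{2e}.\tag{10}$$
The class $\mathcal F_0$ contains a function $f$ that equals $e^{\alpha^{r\top}x}$ outside a set of probability $8n^{-16}$. So does $\mathcal F(\hat\alpha^r,\delta_r)$ when $\|\hat\alpha^r-\alpha^r\|\le\delta_r\le1$.

In both cases $\|f\|_{P,4}\le Ce^{2T}$, so $\|f-e^{\alpha^{r\top}x}\|_{P,2}\le1/n$. Taking $\lambda=1/Pe^{\alpha^{r\top}X}$ gives
$$\mathcal E_r\le C\{n^{-1/2}+\mathcal C_n(\mathcal F^r)\}.$$
Part (i) now follows from Lemma 3 and Theorem 3.

For part (ii), first suppose that $\delta_r>1$. Then $d/(1+n_r)\ge e^{-4T}/2$, and Lemma 3 with $m=1$ gives $\mathcal C_n(\mathcal F_0)\le C\sqrt{d/n}$. If $\delta_r\le1$, use Lemmas 4 and 5, and use $\mathcal E_r\le1$ when the pilot bound fails. Together these yield
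$$\|\mathcal E_r\|_2\le Cn^{-1/2}+CTe^{6T}\sqrt{\frac dn}\,\Big\|\min\Big(1,\frac d{1+n_r}\Big)\Big\|_2 .$$
Since $n_r$ is binomial,
$$\mathbb E(1+n_r)^{-2}\le2\,\mathbb E\{(1+n_r)(2+n_r)\}^{-1}\le C(Np_r)^{-2}.$$
Multiply the bound on $\|\mathcal E_r\|_2$ by $p_r$ and apply Theorem 3. ∎

## Appendix E. Related lemmas

In this appendix, Assumption 1 holds and $X_1,\dots,X_n$ are independent copies of $L^r$ under $P$. We identify a function with its vector of sample values. By (10), $\max_i\|X_i\|\le T\sqrt d$ with probability at least $1-n^{-9}$.

**Lemma 1 (standard inequalities).**

*(a) With probability at least $1-n^{-9}$, every halfspace $h$ contains at most $2nPh+Cd\log n$ sample points.*

*(b) Let $0\in\mathcal A\subset\mathbb R^n$, let $\mathsf N(u)$ be the Euclidean covering number of $\mathcal A$, and let $\|G\|_{\rm op}\le1$. Then*
$$\Big\|\sup_{x\in\mathcal A}|x^\top G\varepsilon|\Big\|_2\le C\int_0^\infty\sqrt{\log\mathsf N(u)}\,du .$$
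*Suppose that $\mathcal A$ consists of halfspace indicators restricted to $n'$ fixed points, each covering at most $k\le n'$ of them. Then the bound is at most $C\sqrt{dk\log(en'/k)}$.*

Part (a) is the relative Vapnik–Chervonenkis inequality (Boucheron et al., 2005, Theorem 5.1). Part (b) is Dudley's inequality (Vershynin, 2018, Section 8.1), combined with the covering bound of Haussler (1995).

**Lemma 2.** *Fix the sample. Let $H$ be an orthogonal projection of rank at most $D$, and put $\mathcal I=\{i:H_{ii}>1/(80\log n)\}$. Then $|\mathcal I|\le80D\log n$. With probability at least $1-2n^{-9}$ over the signs,*
$$\Gamma\le2\sup_{f\in\mathcal F}|f^\top(I-H)\varepsilon|+2\sup_{f\in\mathcal F}|(f\mathsf 1_{\mathcal I})^\top H\varepsilon|.\tag{11}$$

**Proof.** The size bound follows from $\operatorname{tr}H\le D$. Put $z_i=2(H\varepsilon)_i\mathsf 1_{i\notin\mathcal I}$. Since $\sum_jH_{ij}^2=H_{ii}$, Hoeffding's inequality gives $\max_i|z_i|\le1$ with the stated probability. On this event, $\Gamma\le\sup_{f\in\mathcal G}f^\top(2\varepsilon-z)$. The expression is linear in $f$, so the convex hull can be removed. This gives (11). ∎

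**Lemma 3.** *For every $m\ge1$,*
$$\mathcal C_n(\mathcal F_0)\le(C/m)^{m/2}\sqrt{d/n}+Ce^T(T^2d)^{(m+1)/2}/n .$$

**Proof.** Always $0\le\Gamma\le ne^T$, so events of probability $Cn^{-9}$ may be discarded. Fix a sample that satisfies Lemma 1(a) and $\max_i\|X_i\|\le T\sqrt d$. Let $H$ project onto the polynomials of degree less than $m$. Its rank is at most $D=(d+1)^{m-1}$.

For the second term of (11), use
$$e^{[\alpha^\top x]_T}=e^{-T}+\int_{-T}^Te^t\,\mathsf 1_{\alpha^\top x>t}\,dt .$$
Lemma 1(b) bounds the norm of that term by $Ce^T\sqrt{d|\mathcal I|}\le Ce^T(T^2d)^{m/2}$.

In the first term we may replace $f(x)$ by $\rho_m(\alpha^\top x)$, where $\rho_m(t)=e^{[t]_T}-\sum_{k<m}t^k/k!$. At the sample points,
$$\rho_m(\alpha^\top x)=\int_0^{T\sqrt d}\big\{\rho_m'(t)\mathsf 1_{\alpha^\top x>t}-\rho_m'(-t)\mathsf 1_{-\alpha^\top x>t}\big\}\,dt .$$
By (10) and Lemma 1(a), each of these halfspaces contains at most $4ne^{-t^2/4}+Cd\log n$ points. The function $k\mapsto k\log(en/k)$ is increasing and concave on $[0,n]$. Lemma 1(b) and Minkowski's inequality therefore bound the norm of the first term by
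$$C\int_{-T\sqrt d}^{T\sqrt d}|\rho_m'(t)|\big(\sqrt{nd}\,e^{-t^2/16}+d\log n\big)\,dt .$$

For $|t|\le T$ we have $|\rho_m'(t)|\le|t|^{m-1}e^{|t|}/(m-1)!$. Elsewhere, $|\rho_m'(t)|\le e^{|t|}$. Using $|t|-t^2/16\le8-t^2/32$ and Stirling's formula,
$$\int|\rho_m'(t)|e^{-t^2/16}\,dt\le(C/m)^{m/2}+Cn^{-2}.$$
Directly from the definition of $\rho_m$,
$$\int_{-T\sqrt d}^{T\sqrt d}|\rho_m'(t)|\,dt\le C\{e^T+(T\sqrt d)^{m-1}\}.$$
Combining these bounds and dividing by $n$ proves the lemma. ∎

**Lemma 4.** *For $\|\alpha\|\le1$ and $0<\delta\le1$,*
$$\mathcal C_n\{\mathcal F(\alpha,\delta)\}\le CTe^{2T}\delta^2\sqrt{d/n}+1/n .$$

**Proof.** By Assumption 1.C, the second-moment matrix of $(1,X_i)$ has eigenvalues in an interval $[c,C]$. Its sample version differs from it by at most $C\sqrt{(d+\log n)/n}=o(1)$ in operator norm, with probability at least $1-n^{-9}$ (Vershynin, 2018, Section 4.7).

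Work on this event, with $\max_i\|X_i\|\le T\sqrt d$. Since $\mathbb E(\Gamma/n)^4\le Ce^{8T}d^2$, events of probability $Cn^{-9}$ contribute at most $1/n$ to $\mathcal C_n$.

Put $g(x)=e^{[\alpha^\top x]_T}$. Let $H$ project onto the products of $g$ with affine functions. Since $e^{-T}\le g\le e^T$,
$$H_{ii}\le Ce^{4T}T^2d/n=o(1/\log n).$$
Hence $\mathcal I$ is empty. In the first term of (11), we may replace $f$ by the vector with entries $g(X_i)\rho([\beta^\top X_i]_{\delta T})$.

This vector vanishes at $\beta=0$ and is $C\delta Te^{2T}\sqrt n$-Lipschitz in $\beta$. A ball of radius $\delta$ has covering number at most $(3\delta/u)^d$ at scale $u\le\delta$. Lemma 1(b) now bounds the norm of the first term by $C\delta^2Te^{2T}\sqrt{nd}$. ∎

**Lemma 5.** *Conditionally on $n_r\ge1$ and its value, $\|\hat\alpha^r-\alpha^r\|\le\delta_r$ with probability at least $1-n^{-2}$.*

**Proof.** For $\|\alpha\|\le1$, let $P_\alpha$ have density $q_\alpha=e^{\alpha^\top x}/Pe^{\alpha^\top X}$, and let $\zeta(\alpha)=P_\alpha X$. By Assumption 1.C and (10), these laws are uniformly sub-Gaussian.

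For a unit vector $v$, put $U=v^\top\{X-\zeta(\alpha)\}$. Then
$$\tfrac14\le PU^2\le(P_\alpha U^2)^{1/2}\{P(U^2/q_\alpha)\}^{1/2}\le C(P_\alpha U^2)^{1/2}.$$
The Jacobian of $\zeta$ is $\mathrm{Cov}_{P_\alpha}(X)$, which is therefore at least $cI$. Hence $\|\zeta(\alpha)-\zeta(\alpha')\|\ge c\|\alpha-\alpha'\|$ on the unit ball.

A coordinatewise sub-Gaussian bound gives $\|\bar L^r-\zeta(\alpha^r)\|\le CT\sqrt{d/n_r}$ with probability at least $1-n^{-3}$.

For fixed $\alpha$ and $v$, the variables $e^{[\alpha^\top X]_T}$ and $e^{[\alpha^\top X]_T}v^\top X$ have sub-Gaussian norm at most $Ce^T$. Take a union bound over $n^{-3}$-nets for $\alpha$ and $v$. With probability at least $1-n^{-3}$, the sample averages on the nets deviate from their means by at most $CTe^T\sqrt{d/n}$.

When $\max_i\|X_i\|\le T\sqrt d$, discretization and clipping each add at most $1/n$. The denominator of $\hat\zeta$ is then bounded away from zero by (10). Thus
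$$\sup_{\|\alpha\|\le1}\|\hat\zeta(\alpha)-\zeta(\alpha)\|\le CTe^T\sqrt{d/n}.$$
The definition of $\hat\alpha^r$ and the inequality $n_r\le Cn$ give $\|\hat\alpha^r-\alpha^r\|\le CTe^T\sqrt{d/n_r}$. This is at most $\delta_r$ for large $N$. ∎
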